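\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cR{\mathcal{R}}
\newcommand\cL{\mathcal{L}}
\newcommand\cP{\mathcal{P}}
\newcommand\cJ{\mathcal{J}}
\newcommand\ep{\varepsilon}

\begin{document}

\title[The sharp limit of locality]{Multiplicative Neural Networks with Too Few Factors:\\ The Sharp Limit of Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the multiplicative architecture of Choi and Han, a unit on $\bR^m$ is a product of $m$ activations, and one unit can be concentrated in an arbitrarily small region. We ask how much of this locality can be recovered by adding units when each unit has only $k<m$ factors. The case $k=1$ is the perceptron with one hidden layer.

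Let $K$ be a convex body well inside the unit ball, and let $v$ be the largest volume of an $(m-k)$-dimensional section of $K$. We prove that every network with $n$ units leaves outside $K$ at least the fraction
$\exp(-C\min\{nv,(nv)^{1/(m-k)}\})$
of its energy on the ball. The constant $C$ depends only on $m$, and not on the activation or the weights. One explicit activation attains this bound, up to the value of $C$, for all $n$, $k$ and $K$.

The same bound holds for the approximation error near the tip of a cone, however the network is trained. We also find the sharp order of the energy that a planar perceptron can place in a thin annulus, and of the norm of a tomographic ghost with prescribed values on $K$.
\end{abstract}

\maketitle

\section{Introduction}

The approximation theory of neural networks begins with the sums
\begin{equation}\label{mlp}
G(x)=\sum_{j=1}^n\alpha_j\,\sigma(w_j^Tx+b_j),\qquad x=(x^1,\dots,x^m)\in\bR^m .
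\end{equation}
For continuous sigmoidal $\sigma$ they are dense in $C([0,1]^m)$ \cite{Cy}. Each neuron, however, is constant along hyperplanes, and finitely many neurons cannot cancel one another everywhere outside a bounded set without cancelling completely.

\begin{theorem}[No exact localization; see \cite{vN}]\label{qual}
Let $m\ge2$ and let $\sigma$ be continuous. If a function of the form \eqref{mlp} tends to zero at infinity, then it vanishes identically.
\end{theorem}

Choi and Han \cite{CH} avoid this obstruction with the multiplicative networks
\begin{equation}\label{mmlp}
F(x)=\sum_{j=1}^n\alpha_j\prod_{i=1}^k\sigma(w_{ij}^Tx+b_{ij}),
\end{equation}
in which they take $k=m$. Since $m$ independent slabs meet in a bounded set, one unit already serves as a mollifier. From this they derive density in the Bessel potential spaces $H_p^\gamma(\bR^m)$. In their experiments on a circle and a cone, the errors of multiplicative networks stay closer to the singular set than those of additive networks.

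They also remark that density on bounded domains survives when $k<m$. In that case a unit is constant in $m-k$ directions, so any locality must come from cancellation between units. This suggests the question studied here: \emph{how local can a network with $n$ units and $k<m$ factors be?}

The earlier results on localization known to us are qualitative. Besides Theorem~\ref{qual}, Chui, Li and Mhaskar \cite{CLM} showed that one hidden layer of threshold neurons cannot give localized approximation when $m\ge2$. In tomography, Smith, Solmon and Wagner \cite{SSW} proved a dual statement: finitely many projections put no constraint on the interior of an object. Logan \cite{Lo} and Louis \cite{Lou} showed that the invisible functions, called ghosts, consist mainly of high frequencies.

The closest quantitative results concern the distance to prescribed targets. Maiorov \cite{Ma} for $k=1$, and Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{GSSV} for all $k<m$, found the worst-case rate $n^{-s/(m-k)}$ for sums of $k$-variate ridge functions on Sobolev classes of order $s$. Radial targets with $k=1$ are treated in \cite{Os,KLM}, and rescaled radial bumps in \cite{Wa}. Eldan and Shamir \cite{ES} confine the spectrum of \eqref{mlp} to $n$ tubes by means of a band-limited weight on all of $\bR^m$. On a bounded domain that device is not available, because the units may be huge and cancel only inside the domain.

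Informally, we show that a single number decides the question: $n$ times the volume of the largest $(m-k)$-dimensional section of the target region. To our knowledge, the estimates below are new even for $k=1$ and a disc in the plane.

Throughout, $1\le k<m$, and
\[
d:=m-k
\]
is the number of missing factors. We write $B_r$ for the closed ball of radius $r$ about the origin, $\Omega=B_1$, and $\|u\|_A$ for the norm in $L_2(A)$. The Fourier transform is unitary, $\hat u(\xi)=(2\pi)^{-m/2}\int u(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ depend only on $m$ unless stated otherwise.

\begin{definition}[Network classes]
For real $\sigma\in L_{2,\mathrm{loc}}(\bR)$, let $S^\sigma_{n,k}$ be the set of functions \eqref{mmlp} in which $w_{1j},\dots,w_{kj}$ are linearly independent for each $j$. Let $\cR_{n,k}$ be the set of all sums
\begin{equation}\label{ridge}
F(x)=\sum_{j=1}^n g_j(P_{V_j}x),\qquad g_j\in L_{2,\mathrm{loc}}(V_j;\mathbb C),
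\end{equation}
where $V_j\subset\bR^m$ is a $k$-dimensional subspace and $P_{V_j}$ is the orthogonal projection onto it. Thus $S^\sigma_{n,k}\subset\cR_{n,k}$ for every $\sigma$.
\end{definition}

\begin{definition}[Locality index]
For measurable $K\subset\Omega$ and $0\ne u\in L_2(\Omega)$, set
\[
\ell(u;K):=\log\frac{\|u\|_\Omega^2}{\|u\|_{\Omega\setminus K}^2}\in[0,\infty].
\]
The share of the energy of $u$ outside $K$ is $e^{-\ell}$, and the share inside is $1-e^{-\ell}\le\ell$. Let $\cL^\sigma_{n,k}(K)$ be the supremum of $\ell(F;K)$ over $F\in S^\sigma_{n,k}$ with $\|F\|_\Omega>0$.
\end{definition}

\begin{definition}[Section volume]
For a convex body $K$, let $v_d(K)$ be the largest $d$-dimensional volume of the intersection of $K$ with an affine $d$-plane. We also set
\[
\Phi(\tau):=\min\{\tau,\tau^{1/d}\},\qquad\tau>0 .
\]
\end{definition}

We use the following special case of Kovrijkine's form of the Logvinenko--Sereda theorem.

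\begin{lemma}[{\cite[Theorem 3 of the arXiv version]{Ko}}]\label{LS}
Let $g\in L_2(\bR^m)$, with $\hat g$ supported in an axis-parallel box with side lengths $b_1,\dots,b_m$. Suppose that a measurable set $E$ fills at least half of every axis-parallel box with side lengths $a_1,\dots,a_m$. Then
\[
\|g\|_E\ge\exp\Big(-C\Big(1+\sum_{i=1}^m a_ib_i\Big)\Big)\|g\|_{\bR^m}.
\]
\end{lemma}

Our main result is the following.

\begin{theorem}\label{main}
Let $K\subset B_{3/4}$ be a convex body, let $n\ge1$, and put $\tau=n\,v_d(K)$.
\begin{enumerate}[(i)]
\item Every $F\in\cR_{n,k}$ with $\|F\|_\Omega>0$ satisfies $\ell(F;K)\le C\,\Phi(\tau)$.
\item For the activation
\[
\sigma_*(s)=\frac{\sin s-\sin(s/2)}{s},
\]
some $F\in S^{\sigma_*}_{n,k}$ satisfies $\ell(F;K)\ge c\,\Phi(\tau)$.
\end{enumerate}
\end{theorem}

The function $\sigma_*$ is a rescaled Shannon wavelet. It lies in $H_p^\gamma(\bR)$ for all $p\in(1,\infty)$ and $\gamma\ge0$, so it is among the activations allowed in \cite{CH}.

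To treat other activations, we call a nonzero function in $L_2(\bR)$ of the form $\sum_{j=1}^Mc_j\sigma(w_js+b_j)$, with real parameters and $w_j\neq0$, a \emph{profile of cost $M$}. The Gaussian $e^{-s^2}$, $\tanh$ and ReLU have profiles of cost $1$, $2$ and $3$, respectively.

\begin{theorem}\label{act}
Let $K$ and $\tau$ be as in Theorem~\ref{main}.
\begin{enumerate}[(i)]
\item Suppose that $\sigma$ has a profile, and let $0<\theta<1$. The least $n$ for which some $F\in S^\sigma_{n,k}$ satisfies $\|F\|_K^2\ge\theta\|F\|_\Omega^2>0$ lies between $c\theta/v_d(K)$ and $C(m,\sigma,\theta)/v_d(K)$.
\item If $\sigma$ is the Gaussian or $\tanh$, then $\cL^\sigma_{n,k}(K)\ge c\,\tau^{1/(d+1)}$ whenever $\tau\ge C$.
\item If $\sigma$ is the Gaussian and $d$ is even, then $\cL^\sigma_{n,k}(K)\ge c(K)\,n^{1/d}$ for all large $n$. This is the optimal order in $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[The two regimes]
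Take $K=B_r$. If $n\ll r^{-d}$, at most a share $Cnr^d$ of the energy lies in $K$. If $n\gg r^{-d}$, the least possible share outside $K$ is $\exp(-\Theta(rn^{1/d}))$. Polynomials of degree $n^{1/d}$ decay at this rate \cite{IT}. The class $\cR_{n,k}$ does no better, although it contains functions of arbitrarily high frequency. For $k=m$, in contrast, a single Gaussian unit has arbitrarily large index.
\end{remark}

\begin{remark}[Dependence on the shape]
For a box with sides $r_1\ge\dots\ge r_m$, the number $\tau$ is comparable to $nr_1\cdots r_d$. The $k$ factors resolve the $k$ shortest sides at no cost. Each remaining side $r_i$ multiplies the required number of units by $1/r_i$.
\end{remark}

\begin{remark}[Other norms]
The class $\cR_{n,k}$ contains the derivatives of its sufficiently smooth members. Hence Theorem~\ref{main}(i) also holds with $L_2$ replaced by $H_2^\gamma$, $\gamma\in\mathbb N$, when the $g_j$ are locally in $H_2^\gamma$. This includes the space $H_2^2$ used in \cite{CH}. The bound fails in the supremum norm: for any $r>0$, a sum of $n$ sufficiently thin ridges through the origin of $\bR^2$ can equal $n$ there and be at most $1$ outside $B_r$.
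\end{remark}

\begin{remark}[What is not determined]
Theorem~\ref{main} is sharp for the architecture, with the activation left free. For $\tanh$, and for the Gaussian with $d$ odd, our results place the growth of the index between $n^{1/(d+1)}$ and $n^{1/d}$. We do not know its exact order in these cases.
\end{remark}

\section{Theoretical Analysis}

This section contains the proof of Theorem~\ref{main}. Theorem~\ref{act} is proved in Appendix~\ref{app:act}.

Fix $V_1,\dots,V_n$, and let $\cR$ be the space of all functions \eqref{ridge} with these subspaces. It is a linear space, it contains the constants, and it is invariant under translations and dilations. Let $Q=[-a,a]^m$ with $a=1/(10\sqrt m)$. Every translate of $Q$ that meets $B_{3/4}$ lies in $\Omega$. Let $\Pi$ be the orthogonal projection of $L_2(Q)$ onto the closure of $\cR|_Q$, and define
\[
\rho(\xi):=\frac{\|\Pi e_\xi\|_Q^2}{|Q|},\qquad e_\xi(x):=e^{i\xi\cdot x}.
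\]
The function $\rho$ is continuous and $0\le\rho\le1$. It takes the place of the spectrum of the network.

The first lemma averages over translates of $Q$. A similar averaging is used for pointwise bounds on exponential sums in \cite{BE,EMM}. We need the constant in \eqref{transfer} to be exactly $1$, since both sides will be subtracted from $1$.

\begin{lemma}\label{window}
Let $K\subset B_{3/4}$ be measurable, let $F\in\cR$ with $\|F\|_K>0$, and put $\phi=F1_K/\|F\|_K$. Then
\begin{equation}\label{transfer}
\frac{\|F\|_K^2}{\|F\|_\Omega^2}\le\int_{\bR^m}\rho\,|\hat\phi|^2\,d\xi .
\end{equation}
Moreover, if $\zeta\in C_c^\infty(\bR^m)$ and $\zeta\ge1_K$, then
\begin{equation}\label{schur}
\int_{\bR^m}\rho\,|\hat\phi|^2\,d\xi\le\sup_{\xi}\,(|\hat\zeta|*\rho)(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Write $X=\int\rho|\hat\phi|^2$. Let $\{h_l\}$ be an orthonormal basis of the range of $\Pi$, extended by zero outside $Q$. Let $\Pi_y$ be the orthogonal projection of $L_2(\bR^m)$ onto the closed span of $\{h_l(\cdot-y)\}$. By Plancherel's theorem in $y$,
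\[
\int_{\bR^m}\|\Pi_y\phi\|_{\bR^m}^2dy
=\sum_l\int_{\bR^m}|\hat\phi(\xi)|^2|\langle e_\xi,h_l\rangle|^2d\xi=|Q|\,X .
\]
Since $\cR$ is translation invariant, $F1_{Q+y}$ lies in the range of $\Pi_y$. Let $Y$ be the set of $y$ for which $Q+y$ meets $B_{3/4}$. Then $\int_Y1_{Q+y}\,dy$ equals $|Q|$ on $K$ and is at most $|Q|1_\Omega$ everywhere. Therefore
\begin{align*}
|Q|\,\|F\|_K&=\int_Y\langle F1_{Q+y},\phi\rangle\,dy=\int_Y\langle F1_{Q+y},\Pi_y\phi\rangle\,dy\\
&\le\big(|Q|\,\|F\|_\Omega^2\big)^{1/2}\big(|Q|\,X\big)^{1/2},
\end{align*}
which is \eqref{transfer}.

Next, define $H\in L_2(\bR^m)$ by $\hat H=\rho\hat\phi$. Then $X=\langle H,\phi\rangle\le\|H\|_K$, and so
\[
X^2\le\int\zeta|H|^2dx\le\iint|\hat\zeta(\xi-\eta)|\,\rho(\xi)\rho(\eta)\,\frac{|\hat\phi(\xi)|^2+|\hat\phi(\eta)|^2}{2}\,d\xi\,d\eta .
\]
As $|\hat\zeta|$ is even, the right side is at most $X\sup(|\hat\zeta|*\rho)$. This gives \eqref{schur}.
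\end{proof}

The second lemma says that $\rho$ obeys the same volume bound as the unit neighborhood of $V_1\cup\dots\cup V_n$, even when the subspaces nearly coincide. The proof compares a trace with a dimension, in the spirit of Landau \cite{La}.

\begin{lemma}\label{density}
Let $1\le R_1\le\dots\le R_m$, $\xi_0\in\bR^m$ and $\Sigma=\xi_0+\prod_{i=1}^m[-R_i,R_i]$. Then
\[
\int_\Sigma\rho\,d\xi\le C\,n\,R_{d+1}\cdots R_m .
\]
\end{lemma}

\begin{proof}
By enlarging $\Sigma$, we may assume that $R_1=\dots=R_{d+1}=:R$. By continuity, we may assume that no coordinate of $\xi_0$ is zero. Put $L_i=\lceil R_i\rceil$. Let $\cP$ be the space of complex polynomials of degree less than $L_i$ in the $i$-th variable for every $i$, and let $W=e_{\xi_0}\cP\subset L_2(Q)$.

\emph{Step 1: on any affine $k$-plane $A$, the space $\cP|_A$ has dimension at most $m^kL_{d+1}\cdots L_m$.}
Let $V$ be the subspace parallel to $A$. Go through the coordinate functionals $\eta^m,\eta^{m-1},\dots,\eta^1$ on $V$ in this order, and keep each one that is not in the span of those already kept. The kept indices form a set $\cJ$ with $k$ elements. On $A$, each $\eta^i$ is an affine function of the $\eta^l$ with $l\in\cJ$ and $l\ge i$. So the restriction of an element of $\cP$ is a polynomial in $(\eta^l)_{l\in\cJ}$ whose degree in $\eta^l$ is less than $L_1+\dots+L_l\le mL_l$. The dimension is therefore at most $\prod_{l\in\cJ}mL_l\le m^kL_{d+1}\cdots L_m$.

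\emph{Step 2: the rank of $\Pi|_W$ is at most $D:=2^mm^k\,nL_{d+1}\cdots L_m$.}
For $0\le j<L$, repeated integration by parts gives
\[
\omega^L\int_{-a}^as^je^{-i\omega s}ds=e^{-ia\omega}q_+(\omega)+e^{ia\omega}q_-(\omega)
\]
with polynomials $q_\pm$ of degree less than $L$. Hence, for $p\in\cP$ and $f=e_{\xi_0}p1_Q$,
\begin{equation}\label{vertex}
\hat f(\xi_0+\eta)\prod_{i=1}^m(\eta^i)^{L_i}=\sum_{z\in\{-a,a\}^m}e^{-iz\cdot\eta}q_z(\eta),
\end{equation}
where each $q_z\in\cP$ depends linearly on $p$. By Step 1, at most $D$ linear conditions on $p$ make every $q_z$ vanish on every plane $V_j-\xi_0$. Suppose that $p$ satisfies them.

The monomial in \eqref{vertex} is nonzero at the point $-\xi_0$ of $V_j-\xi_0$, and hence on a dense subset of this plane. By continuity, $\hat f=0$ on $V_j$. Up to a constant, $\hat f|_{V_j}$ is the Fourier transform of $x\mapsto\int_{V_j^\perp}f(x+y)\,dy$ on $V_j$, so this function vanishes almost everywhere. By Fubini's theorem, $f$ is orthogonal to every $g_j(P_{V_j}\cdot)$. Thus $\Pi f=0$, which proves the claim.

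\emph{Step 3: integration over $\Sigma$.}
Let $P_W$ be the orthogonal projection of $L_2(Q)$ onto $W$. For $|s|\le a$ and $|\omega|\le R_i$, the Taylor polynomial of $s\mapsto e^{i\omega s}$ of degree $L_i-1$ has error at most
$(R_i/10)^{L_i}/L_i!\le(e/10)^{L_i}\le2^{-R}$.
Multiplying $m$ such polynomials, we get
\[
\|e_\xi-P_We_\xi\|_Q\le C2^{-R}\qquad(\xi\in\Sigma).
\]
The operator $\Pi P_W$ is a contraction of rank at most $D$. So there are at most $D$ orthonormal functions $f_l\in L_2(Q)$ with $\|\Pi P_We_\xi\|_Q^2\le\sum_l|\langle e_\xi,f_l\rangle|^2$ for all $\xi$. By Plancherel's theorem, the integral of this sum over $\bR^m$ is at most $(2\pi)^mD$. Consequently,
\[
\int_\Sigma\rho\,d\xi\le CD+C4^{-R}|\Sigma|\le C\,(n+R^d4^{-R})\,R_{d+1}\cdots R_m .
\]
Since $R^d4^{-R}\le C$, the lemma follows.
\end{proof}

Now let $K\subset B_{3/4}$ be a convex body. By John's theorem, $K$ contains an ellipsoid whose dilate by $m$ about its center $x_0$ contains $K$. Our problem is invariant under rotations, so we may assume that
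\begin{equation}\label{john}
x_0+\prod_{i=1}^m[-r_i,r_i]\subset K\subset x_0+m^{3/2}\prod_{i=1}^m[-r_i,r_i],\qquad 1\ge r_1\ge\dots\ge r_m>0 .
\end{equation}
Every $d$-plane projects onto some coordinate $d$-plane with Jacobian at least $\binom md^{-1/2}$, by the Cauchy--Binet formula. Together with \eqref{john}, this gives
\begin{equation}\label{vol}
r_1\cdots r_d\le v_d(K)\le C\,r_1\cdots r_d .
\end{equation}

The last lemma builds localized networks from a profile whose spectrum lies mostly in $\Lambda:=\{\omega\in\bR:\frac12\le|\omega|\le1\}$. We measure the part outside $\Lambda$ by
\[
\ep(\psi):=\frac{\int_{\bR\setminus\Lambda}(1+|\omega|^{-1})^d|\hat\psi|^2d\omega}{\int_\Lambda|\hat\psi|^2d\omega}.
\]

\begin{lemma}\label{build}
Let $\psi_0$ and $\psi$ be profiles of $\sigma$ of costs $M_0$ and $M$, with $\ep:=\ep(\psi)<\infty$. Put $M_*=MM_0^{k-1}$ and $\tau=nv_d(K)$.
\begin{enumerate}[(a)]
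\item If $n\ge M_*$, then $\cL^\sigma_{n,k}(K)\ge c\,(1+\ep)^{-1}\min\{\tau/M_*,1\}$.
\item If $t\ge1$ is an integer and $\tau\ge CM_*t^d$, then $\cL^\sigma_{n,k}(K)\ge-\log(e^{-t}+\ep)-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T(y)=\sum_{\nu\in\mathbb Z^d}c_\nu e^{i\nu\cdot y}$ be a nonzero trigonometric polynomial with real coefficients and at most $n/M_*$ terms. Write $x-x_0=(y,z)\in\bR^d\times\bR^k$, and for $\lambda>0$ set
\[
F_\lambda(x)=\sum_\nu c_\nu\,\psi(\lambda z^1+\nu\cdot y)\prod_{i=2}^k\psi_0(\lambda z^i).
\]
Expanding the profiles shows that $F_\lambda\in S^\sigma_{n,k}$. By Plancherel's theorem in $z^1$,
\[
\lambda^k\int_{\bR^k}|F_\lambda|^2dz=\|\psi_0\|_\bR^{2(k-1)}U(y),\qquad
U(y):=\int_\bR|\hat\psi(\omega)|^2|T(\omega y)|^2d\omega .
\]
Put $I=\prod_{i\le d}[-r_i,r_i]$ and $J=[-2,2]^d$. We have $\Omega\subset x_0+J\times\bR^k$, and $K$ contains the inner box in \eqref{john}. Letting $\lambda\to\infty$, we obtain
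$\liminf\|F_\lambda\|_K^2/\|F_\lambda\|_\Omega^2\ge\int_IU/\int_JU$. Hence
\begin{equation}\label{ratio}
\cL^\sigma_{n,k}(K)\ge\log\frac{\int_JU}{\int_{J\setminus I}U}\ge\frac{\int_IU}{\int_JU}.
\end{equation}
Normalize $\psi$ by $\int_\Lambda|\hat\psi|^2=1$, and let $\|T\|$ be the norm in $L_2([-\pi,\pi]^d)$. An interval of length $4|\omega|$ is covered by at most $1+|\omega|$ periods, so
\begin{equation}\label{period}
\int_J|T(\omega y)|^2dy\le(1+|\omega|^{-1})^d\|T\|^2\qquad(\omega\ne0).
\end{equation}

(a) Choose $\mu_i\in[1,1/r_i]$ with $\mu_1\cdots\mu_d=\min\{n/M_*,(r_1\cdots r_d)^{-1}\}$. Let $N_i$ be the largest odd integer not exceeding $\mu_i$, so that $N_i\ge\mu_i/3$. Take $T(y)=\prod_iD_{N_i}(y^i)$, with the Dirichlet kernels of Appendix~\ref{app:dir}. By \eqref{dir}, $\|T\|^2=\prod_i2\pi/N_i$, and $T(\omega y)\ge2^{-d}$ for $y\in I$ and $\omega\in\Lambda$. Thus $\int_IU\ge4^{-d}|I|$, while $\int_JU\le(3^d+\ep)\|T\|^2$ by \eqref{period}. The last quotient in \eqref{ratio} is therefore at least $c(1+\ep)^{-1}\prod_ir_iN_i$, and (a) follows from \eqref{vol}.

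(b) Take $T(y)=\prod_iT_{r_i,t}(y^i)$, with the polynomials of Lemma~\ref{peak}. It has at most $(122t)^d/(r_1\cdots r_d)$ terms. This is at most $n/M_*$ by \eqref{vol} and the assumption on $\tau$. For $\omega\in\Lambda$ we have $\frac12I\subset\omega I\subset\omega J\subset[-\pi,\pi]^d$, so Lemma~\ref{peak} gives
\[
\int_I|T(\omega y)|^2dy\ge2^{-d}\|T\|^2,\qquad
\int_{J\setminus I}|T(\omega y)|^2dy\le2^dd\,e^{-t}\|T\|^2 .
\]
Using \eqref{period} for $\omega\notin\Lambda$, we get
$\int_JU\ge2^{-d}\|T\|^2$ and $\int_{J\setminus I}U\le(2^dd\,e^{-t}+\ep)\|T\|^2$.
Now (b) follows from \eqref{ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) We may assume that $F\in\cR$ and $\|F\|_K>0$. Let $\phi$ be as in Lemma~\ref{window}.

First we treat small $\tau$. Fix $\chi\in C_c^\infty(\bR)$ with $\chi\ge1_{[-m^{3/2},m^{3/2}]}$, and put $\zeta(x)=\prod_i\chi((x^i-x_0^i)/r_i)$. Then $\zeta\ge1_K$ and
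\[
|\hat\zeta(\xi)|\le C\prod_{i=1}^m\frac{r_i}{(1+r_i|\xi^i|)^2}.
\]
Tile $\bR^m$ by translates of $\prod_i[-1/r_i,1/r_i]$, and apply Lemma~\ref{density} to each tile. With Lemma~\ref{window} and \eqref{vol}, this yields
\[
\frac{\|F\|_K^2}{\|F\|_\Omega^2}\le C\,r_1\cdots r_m\,\frac{n}{r_{d+1}\cdots r_m}\le C_1\tau
\]
for some $C_1=C_1(m)\ge1$. If $C_1\tau\le\frac12$, then $\ell(F;K)\le2C_1\tau=2C_1\Phi(\tau)$.

Now suppose that $C_1\tau>\frac12$. Let $t=C_2\tau^{1/d}$, with $C_2=C_2(m)$ so large that $t\ge1$. By Lemma~\ref{density}, the mean value of $\rho$ over any translate of $\prod_i[-t/r_i,t/r_i]$ is at most
\[
C\,n\,r_1\cdots r_d\,t^{-d}\le C\,C_2^{-d}.
\]
Increase $C_2$ so that this is at most $\frac14$. By Chebyshev's inequality, the set $E=\{\rho\le\frac12\}$ fills at least half of every such translate. The Fourier transform of $\hat\phi$ is $\phi(-\cdot)$, which is supported in a box with sides $2m^{3/2}r_i$. Subtracting \eqref{transfer} from $1$ and applying Lemma~\ref{LS} to $\hat\phi$, we obtain
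\[
e^{-\ell(F;K)}\ge\int_{\bR^m}(1-\rho)|\hat\phi|^2d\xi\ge\tfrac12\|\hat\phi\|_E^2\ge e^{-Ct}.
\]
In the present range $\tau^{1/d}\le C\Phi(\tau)$, so (i) is proved.

(ii) Since $\sigma_*(s)=\int_{1/2}^1\cos(\omega s)\,d\omega$, the function $\hat\sigma_*$ is a multiple of $1_\Lambda$. We may therefore use Lemma~\ref{build} with $\psi_0=\psi=\sigma_*$, $M_*=1$ and $\ep=0$. Part (b) with $t=\lfloor(\tau/C)^{1/d}\rfloor$ gives $\cL^{\sigma_*}_{n,k}(K)\ge c\tau^{1/d}$ when $\tau$ exceeds a constant depending on $m$. For the remaining $\tau$, part (a) gives $\cL^{\sigma_*}_{n,k}(K)\ge c\tau$.
\end{proof}

\begin{remark}[The optimal size of a ghost]
Theorem~\ref{main} gives a sharp quantitative form of the theorem of Smith, Solmon and Wagner. Call $g\in L_2(\Omega)$ a ghost for $V_1,\dots,V_n$ if its integral over almost every $d$-plane orthogonal to some $V_j$ is zero. Equivalently, $g\perp\cR$. Then every $\phi\in L_2(K)$ is the restriction of a ghost $g$ with
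\begin{equation}\label{ghost}
\|g\|_\Omega^2\le e^{C\Phi(\tau)}\|\phi\|_K^2 .
\end{equation}
Indeed, (i) gives $|\langle F,\phi\rangle|\le(e^{C\Phi(\tau)}-1)^{1/2}\|\phi\|_K\|F\|_{\Omega\setminus K}$ for $F\in\cR$. By the Riesz representation theorem, there is $h\in L_2(\Omega\setminus K)$ with $\langle F,h\rangle=-\langle F,\phi\rangle$ on $\cR$ and $\|h\|_{\Omega\setminus K}^2\le(e^{C\Phi(\tau)}-1)\|\phi\|_K^2$. We take $g=\phi+h$.

Conversely, let $F$ be the network in (ii), with its subspaces $V_j$, and let $\phi=F1_K$. Any ghost $g$ extending $\phi$ satisfies $\|F\|_K^2\le\|g\|_{\Omega\setminus K}\|F\|_{\Omega\setminus K}$. Hence $\|g\|_\Omega^2\ge e^{c\Phi(\tau)}\|\phi\|_K^2$, and \eqref{ghost} is optimal up to the value of $C$.
\end{remark}

\section{Model Targets and Error Localization}

The experiments in \cite{CH} use one target with a circular transition layer and one with a conical point. We consider the two geometries in turn. Our constants are not computed, so the results are not numerical predictions for those experiments.

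\subsection{Circle: localization along a curve}

Let $m=2$ and $k=1$. For $0<\delta\le\frac14$, put $A_\delta=\{x:||x|-\frac12|\le\delta\}$. This set is not convex, but the threshold for localization is again set by its longest chord.

\begin{theorem}\label{circle}
For all $n\ge1$ and $0<\delta\le\frac14$,
\[
c\min\{n\sqrt\delta,1\}\le\sup_{F\in\cR_{n,1},\ \|F\|_\Omega>0}\frac{\|F\|_{A_\delta}^2}{\|F\|_\Omega^2}\le C\min\{n\sqrt\delta,1\}.
\]
\end{theorem}

\begin{proof}
The annulus contains the rectangle $[\frac12-\delta,\frac12]\times[-\sqrt\delta,\sqrt\delta]$, so the lower bound follows from Theorem~\ref{main}(ii).

For the upper bound, let $\mu$ be arc length on $\{|x|=\frac12\}$, and fix $\chi\in C_c^\infty(\bR^2)$ with $\chi\ge1_{B_2}$. Put $\zeta=\delta^{-1}\mu*\chi(\cdot/\delta)$. For each $x\in A_\delta$, an arc of length $2\delta$ lies within distance $2\delta$ of $x$, so $\zeta\ge1_{A_\delta}$. The standard decay $|\hat\mu(\xi)|\le C(1+|\xi|)^{-1/2}$ gives
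\[
|\hat\zeta(\xi)|\le C\delta\,(1+|\xi|)^{-1/2}(1+\delta|\xi|)^{-2}.
\]
By Lemma~\ref{density}, the integral of $\rho$ over any disc of radius $2^j\ge1$ is at most $Cn2^j$. Hence
\[
\sup_\xi\,(|\hat\zeta|*\rho)(\xi)\le Cn\delta\sum_{j\ge0}\frac{2^{j/2}}{(1+2^j\delta)^2}\le Cn\sqrt\delta,
\]
and Lemma~\ref{window} completes the proof.
\end{proof}

We do not determine the rate at which the energy outside $A_\delta$ can decay once $n\sqrt\delta$ is large.

\subsection{Cone: localization of the error at a point}

We return to general $m$ and $k$. The error $f-F$ is usually not a network. For a homogeneous target it nevertheless obeys the same bound, because a difference of two dilates of the error is a network.

\begin{theorem}\label{cone}
Let $f\in L_2(\Omega)$ be the sum of a constant and a positively homogeneous function of degree $\beta\ge0$. Let $F\in\cR_{n,k}$ and $0<r\le\frac14$. If $\|f-F\|_\Omega>0$, then
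\begin{equation}\label{res}
\ell(f-F;B_r)\le C\,\Phi(nr^d).
\end{equation}
For the cone $f(x)=1-|x|$, we have in addition
\begin{equation}\label{far}
\|f-F\|_{\Omega\setminus B_r}\ge c\,n^{-\frac{m+2}{2d}}\exp(-Crn^{1/d}).
\end{equation}
\end{theorem}

\begin{proof}
Let $F\in\cR$. By Theorem~\ref{main}(i), every $G\in\cR$ satisfies
\begin{align}
\|G\|_{B_s}&\le C(ns^d)^{1/2}\|G\|_\Omega&&(0<s\le1),\label{in}\\
\|G\|_\Omega&\le e^{C\Phi(ns^d)}\|G\|_{\Omega\setminus B_s}&&(0<s\le\tfrac12).\label{out}
\end{align}
Here \eqref{in} is trivial for $s>\frac12$. Put $u=f-F$, $a(s)=\|u\|_{B_s}$ and $\kappa=2^{\beta+m/2}$. Note that $\kappa\ge2^{(d+1)/2}\ge2$. The homogeneous part of $f$ cancels in
\[
G:=u-2^\beta u(\cdot/2),
\]
so $G\in\cR$. By the triangle inequality,
\begin{equation}\label{rec}
\|G\|_\Omega\le(1+\kappa)a(1),\qquad \kappa\,a(s/2)\le a(s)+\|G\|_{B_s}\quad(0<s\le1).
\end{equation}

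First set $b(s)=s^{-d/2}a(s)$. From \eqref{in} and \eqref{rec},
\[
b(s/2)\le2^{-1/2}b(s)+C\sqrt n\,a(1).
\]
Iterating gives $b(2^{-j})\le C\sqrt n\,a(1)$ for all $j\ge0$. Since $a$ is nondecreasing, $a(r)^2\le C_3nr^da(1)^2$ with some $C_3=C_3(m)\ge1$. This proves \eqref{res} when $C_3nr^d\le\frac12$.

Next set $Z=\|u\|_{\Omega\setminus B_r}$. Then $\|G\|_{\Omega\setminus B_{2r}}\le(1+\kappa)Z$. By \eqref{rec} with $s=1$ and \eqref{out} with $s=2r$,
\[
a(1)\le a(\tfrac12)+Z\le\tfrac12a(1)+2e^{C\Phi(nr^d)}Z+Z .
\]
Thus $\ell(u;B_r)\le C+C\Phi(nr^d)$. This proves \eqref{res} when $C_3nr^d>\frac12$.

Finally, let $f=1-|x|$. Since $\Phi(nr^d)\le rn^{1/d}$, inequality \eqref{far} will follow from \eqref{res} and
\begin{equation}\label{glob}
\|u\|_\Omega\ge c\,n^{-\frac{m+2}{2d}}.
\end{equation}
For $k=1$, bounds of this type go back to \cite{Os,KLM}. Let $\Delta_s$ be the forward difference of order $m+1$ with step $s$ in the variable $x^1$, and put $g=\Delta_1f$. Then $|g(x)|\le C(1+|x|)^{-m}$, so $g\in L_2(\bR^m)$. The function $g$ is continuous and is not differentiable at $0$, so $\|g\|_{B_1}>0$. For $s\le1/(2m+2)$ we have
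\[
\Delta_sf=s\,g(\cdot/s),\qquad H:=\Delta_sF\in\cR,\qquad\|\Delta_sf-H\|_{B_{1/2}}\le2^{m+1}\|u\|_\Omega .
\]
Applying \eqref{in} to $H(\cdot/2)$ gives $\|H\|_{B_s}\le\theta\|H\|_{B_{1/2}}$ with $\theta=C(ns^d)^{1/2}$. Therefore
\[
s^{1+m/2}\big(\|g\|_{B_1}-\theta\|g\|_{\bR^m}\big)\le(1+\theta)2^{m+1}\|u\|_\Omega .
\]
The choice $s=cn^{-1/d}$ with small $c$ yields \eqref{glob}.
\end{proof}

\begin{remark}[The value of the last factor]
Fix $A>1+m/2$, and ask for error at most $r^A$ outside $B_r$ for the cone, with $r$ small. If $k<m$, then \eqref{far} forces $n\ge c(m,A)(r^{-1}\log\frac1r)^{m-k}$ for every activation. If $k=m$, then $O(\log^2\frac1r)$ Gaussian units and an output bias suffice. To see this, write
\[
|x|=\frac1{2\sqrt\pi}\int_\bR\big(1-e^{-e^s|x|^2}\big)e^{-s/2}ds,
\]
and note that each $e^{-e^s|x|^2}$ is one unit. For $x\in\Omega$, the integrand is analytic in the strip $|\operatorname{Im}s|<\pi/2$ and bounded there by $2e^{-|\operatorname{Re}s|/2}$. For such integrands, the trapezoidal rule with $n$ nodes and step of order $n^{-1/2}$ has error $O(e^{-c\sqrt n})$ \cite{St}.
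\end{remark}

\appendix

\section{Concentrated trigonometric polynomials}\label{app:dir}

For odd $N$, let
\[
D_N(s)=\frac1N\sum_{|j|\le(N-1)/2}e^{ijs}=\frac{\sin(Ns/2)}{N\sin(s/2)}.
\]
From these two expressions and $\cos1>\frac12$,
\begin{equation}\label{dir}
\int_{-\pi}^\pi D_N^2=\frac{2\pi}N,\qquad D_N(s)\ge\tfrac12\ \ \big(|s|\le\tfrac2N\big),\qquad|D_N(s)|\le\frac\pi{N|s|}\ \ (|s|\le\pi).
\end{equation}
The next lemma is the classical construction of Jackson kernels.

\begin{lemma}\label{peak}
Let $0<r\le1$, and let $t\ge1$ be an integer. There is a nonzero trigonometric polynomial $T_{r,t}$ with real coefficients and at most $122t/r$ terms such that
\[
\int_{r/2\le|s|\le\pi}|T_{r,t}|^2ds\le e^{-t}\int_{-\pi}^\pi|T_{r,t}|^2ds .
\]
\end{lemma}

\begin{proof}
Let $N$ be the least odd integer with $N\ge120/r$, and put $T_{r,t}=D_N^t$. It has at most $tN\le122t/r$ terms. By \eqref{dir}, the integral on the left is at most $r(2\pi/(Nr))^{2t}$, and the integral on the right is at least $4^{1-t}/N$. Their quotient is at most
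$\pi(4\pi/(Nr))^{2t-1}\le\pi(\pi/30)^{2t-1}\le e^{-t}$.
\end{proof}

\section{Standard activation functions}\label{app:act}

\begin{proof}[Proof of Theorem~\ref{act}]
(i) The lower bound follows from $\theta\le\ell(F;K)\le C\tau$. For the upper bound, by Lemma~\ref{build}(b) and $v_d(K)\le C$, it is enough to find profiles $\psi$ with $\ep(\psi)$ arbitrarily small.

Dilate a profile $\psi_0$ so that $\int_\Lambda|\hat\psi_0|^2>0$. The measure
\[
d\mu=(\sin\omega)^{4d}(1+|\omega|^{-1})^d|\hat\psi_0(\omega)|^2d\omega
\]
is finite and even, and $\mu(\Lambda)>0$. By the uniqueness theorem for Fourier transforms of measures, the real span of $\{\cos(b\omega):b\in\bR\}$ is dense among the even real functions in $L_2(\mu)$. For $P$ in this span, $\hat\psi=P\cdot(\sin\omega)^{2d}\hat\psi_0$ defines a real linear combination $\psi$ of translates of $\psi_0$. As $P\to1_\Lambda$ in $L_2(\mu)$,
\[
\ep(\psi)\le3^d\,\frac{\int_{\bR\setminus\Lambda}P^2d\mu}{\int_\Lambda P^2d\mu}\longrightarrow0 .
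\]

(ii) Let $t\ge d+2$ be an integer. The modulus of the Fourier transform of $\sigma^{(t)}$ is a multiple of $|\omega|^te^{-\omega^2/4}$ for the Gaussian, and of $|\omega|^t/|\sinh(\pi\omega/2)|$ for $\tanh$. Put $h(\omega)=|\omega|e^{-8\omega^2/9}$ in the first case and $h(\omega)=|\omega|e^{-4|\omega|/3}$ in the second. Since $1\le(1-e^{-s})^{-1}\le1+1/s$ for $s>0$, a suitable multiple $g$ of a dilate of $\sigma^{(t)}$ satisfies
\[
h^t\le|\hat g|\le(1+|\omega|^{-1})h^t .
\]
In both cases $h$ is largest at $\pm\frac34$, we have $\sup_{\bR\setminus\Lambda}h<h(\frac34)$, and $((1+|\omega|^{-1})h)^{d+2}$ is integrable. Hence $\ep(g)\le Ce^{-ct}$.

Now replace the derivative by the difference quotient of order $t$ with step $\delta$. This gives a profile $\psi_\delta$ of cost $t+1$, with $|\hat\psi_\delta|\le|\hat g|$ and $\hat\psi_\delta\to\hat g$ pointwise as $\delta\to0$. By dominated convergence, $\ep(\psi_\delta)\le Ce^{-ct}$ for small $\delta$. We can take $M_0\le2$, so Lemma~\ref{build}(b) gives $\cL^\sigma_{n,k}(K)\ge ct-C$ whenever $\tau\ge Ct^{d+1}$. The largest such $t$ yields (ii).

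(iii) Since $d$ is even, $|\omega|^d=\omega^d$. Fourier inversion in polar coordinates on $\bR^{d+1}$ therefore gives
\[
e^{-|y|^2}=\int_{S^d}g(\vartheta\cdot y)\,d\vartheta,
\]
where $d\vartheta$ is normalized surface measure and $g$ is a real multiple of $\sigma^{(d)}$. Let $N\ge1$ be an integer and $\lambda^2=N/200$. We have $|g(z)|\le Ce^{2|z|^2}$ on $\mathbb C$, so $|g(\lambda z)|\le C2^N$ for $|z|=8$. By Cauchy's estimates, $g(\lambda s)$ is within $C2^{-N}$ of a polynomial of degree $N$ on $[-2,2]$.

The polynomials of degree at most $N$ on $S^d$ form a space of dimension at most $CN^d$. By Carath\'eodory's theorem, some convex combination $\sum_ja_j\delta_{\vartheta_j}$ of at most $CN^d$ point masses integrates all of them exactly. Thus
\[
\Big|\sum_ja_jg(\lambda\vartheta_j\cdot y)-e^{-\lambda^2|y|^2}\Big|\le C2^{-N}\qquad(|y|\le2).
\]
The same holds if $\sigma^{(d)}$ is replaced by a difference quotient with small enough step. Let $y$ consist of the first $d+1$ coordinates of $x-x_0$, and multiply by Gaussian factors in the other $k-1$ coordinates. We obtain a network $F$ with at most $CN^d$ units of $k$ factors such that
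\[
\big|F(x)-e^{-\lambda^2|x-x_0|^2}\big|\le C2^{-N}\qquad(x\in\Omega).
\]
By \eqref{john}, $\|F\|_{\Omega\setminus K}\le Ce^{-cr_m^2N}$, whereas $\|F\|_\Omega\ge cN^{-m/4}$ for large $N$. Taking $N=\lfloor(n/C)^{1/d}\rfloor$ proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Pointwise Remez- and Nikolskii-type inequalities for exponential sums}, Math. Ann. 316 (2000), 39--60.

\bibitem{CH} H.-S. Choi and B.-S. Han, \emph{A multiplicative neural network architecture: locality and regularity of approximation}, arXiv:2602.06374 (2026).

\bibitem{CLM} C. K. Chui, X. Li and H. N. Mhaskar, \emph{Neural networks for localized approximation}, Math. Comp. 63 (1994), 607--623.

\bibitem{Cy} G. Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems 2 (1989), 303--314.

\bibitem{ES} R. Eldan and O. Shamir, \emph{The power of depth for feedforward neural networks}, Conference on Learning Theory (2016), 907--940.

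\bibitem{EMM} T. Erd\'elyi, C. Musco and C. Musco, \emph{Fourier sparse leverage scores and approximate kernel learning}, Adv. Neural Inf. Process. Syst. 33 (2020).

\bibitem{GSSV} P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, \emph{On best approximation by multivariate ridge functions with applications to generalized translation networks}, arXiv:2412.08453 (2024).

\bibitem{IT} K. G. Ivanov and V. Totik, \emph{Fast decreasing polynomials}, Constr. Approx. 6 (1990), 1--20.

\bibitem{KLM} V. N. Konovalov, D. Leviatan and V. E. Maiorov, \emph{Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions}, J. Approx. Theory 152 (2008), 20--51.

\bibitem{Ko} O. Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc. 129 (2001), 3037--3047; arXiv:math/0012186.

\bibitem{La} H. J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. 117 (1967), 37--52.

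\bibitem{Lo} B. F. Logan, \emph{The uncertainty principle in reconstructing functions from projections}, Duke Math. J. 42 (1975), 661--706.

\bibitem{Lou} A. K. Louis, \emph{Nonuniqueness in inverse Radon problems: the frequency distribution of the ghosts}, Math. Z. 185 (1984), 429--440.

\bibitem{Ma} V. E. Maiorov, \emph{On best approximation by ridge functions}, J. Approx. Theory 99 (1999), 68--94.

\bibitem{vN} T. D. H. van Nuland, \emph{Noncompact uniform universal approximation}, Neural Networks 173 (2024), 106181.

\bibitem{Os} K. I. Oskolkov, \emph{Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas}, Proc. Steklov Inst. Math. 219 (1997), 265--280.

\bibitem{SSW} K. T. Smith, D. C. Solmon and S. L. Wagner, \emph{Practical and mathematical aspects of the problem of reconstructing objects from radiographs}, Bull. Amer. Math. Soc. 83 (1977), 1227--1270.

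\bibitem{St} F. Stenger, \emph{Numerical Methods Based on Sinc and Analytic Functions}, Springer, 1993.

\bibitem{Wa} Y. Wang, \emph{Sharp approximation rates for shallow ReLU neural networks on critical Besov classes}, arXiv:2609.06418 (2026).

\end{thebibliography}

\end{document}
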